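# An additive hitting-time bound for relaxation along a random walk, with application to learning the Fiedler vector

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A walker explores a connected network with $n$ nodes and $m$ edges and solves, at each visited node, the part of a problem located there. General analyses of such schemes multiply the convergence time of independent sampling by a mixing or hitting time. We prove an additive bound when the updates are orthogonal projections that commute at non-adjacent nodes. If uniform independent sampling has convergence time $T_{\rm unif}$, the simple random walk has convergence time at most $6t_{\rm hit}+10(m/n)T_{\rm unif}$, where $t_{\rm hit}$ is its maximal hitting time. On bounded-degree graphs and on vertex-transitive graphs the exact order is $t_{\rm hit}+T_{\rm unif}$, provided no node is redundant. This covers block coordinate descent on quadratic objectives with the sparsity of the network, and Glauber dynamics for every Markov random field on it. For the Laplacian no restriction on the degrees is needed: the time is of order $m/\lambda_2$ on every connected graph, as for independent stationary samples. When $\lambda_2$ is simple, we deduce exponential rates for learning the Fiedler vector. They are asymptotic for adaptive walks from a warm start, and finite-time for the simple walk from a random start.**

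## I. Introduction

A large network can often be accessed only by crawling it. Abdullah, Hayel, Reiffers-Masson and Chonavel [AHRC23], following [RCH21], estimate the Fiedler vector from the rows of the Laplacian seen by a random walk. They study asymptotic convergence and compare three exploration schemes by simulation. The first question they leave open is how the convergence time depends on the scheme and on the network.

The general theory of Markovian sampling suggests that crawling is expensive. The linear rate for Markov chain coordinate descent in [SSXY20] contains the mixing time as a multiplicative factor, and so do the recent variance-reduced bounds of [ZHM26]. The error bound for Oja's algorithm in [KS23] is multiplied by the relaxation time of the chain. For general finite sums, Even [Eve23] obtains upper and lower bounds proportional to the hitting time. On a cycle, multiplying by the mixing time turns the $n^3$ steps that independent sampling needs for a Laplacian system into $n^5$.

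These results treat the chain and the problem as unrelated. In [AHRC23], however, the walker moves on the same graph that defines the matrix being learned. We show that this changes the form of the answer.

**Contributions:** We study relaxation, in which the visited coordinate is optimized exactly. It uses the same observations as the decreasing-step recursion of [AHRC23], which we do not analyze, and it needs no step sizes or importance weights.

- Theorem 1 shows that for every local problem the hitting time is added to the cost of independent sampling, and only the average degree multiplies that cost. The bound has the exact order on bounded-degree graphs when no node is redundant. On vertex-transitive graphs the degree factor disappears.
- Corollary 1 applies this to Glauber dynamics driven by a walker. For independent spins, this is the theorem that the lamplighter chain has relaxation time of order $t_{\rm hit}$ ([PR04], [LP17, Ch. 19]). Here the spins may interact with arbitrary strength.
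- Theorem 2 removes all degree restrictions for the Laplacian. The simple walk matches, up to an absolute constant, the rate of independent updates known from [LL10] (see [EPP22] for the associated consensus dynamics).
- Theorem 3 gives convergence rates for the Fiedler vector when $\lambda_2$ is simple.

Section II sets up the model, Section III proves the additive bound, and Section IV treats the Laplacian. Section V compares sampling methods, Section VI gives examples, and Section VII lists open questions.

## II. Model

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ nodes, $m$ edges and degrees $d_v$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\xi_1,\dots,\xi_n$. We write $\Delta=\lambda_3-\lambda_2$ and $\Pi=I-\mathbf 1\mathbf 1^T/n$.

A *scheme* is an irreducible transition matrix $K$ on $V$ that is reversible with respect to its stationary law $\pi$. Its trajectory is $(Y_k)$, its conductances are $c_{uv}=\pi_uK(u,v)$, and $L_c=\operatorname{diag}(\pi)(I-K)$. Let $\tau_v$ be the hitting time of $v$, and let $t_{\rm hit}=\max_{u,v}\mathbb E_u\tau_v$. The commute time satisfies
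$$\kappa(u,v):=\mathbb E_u\tau_v+\mathbb E_v\tau_u=(e_u-e_v)^TL_c^+(e_u-e_v),$$
and $\kappa_*:=\max_{u,v}\kappa(u,v)\le2t_{\rm hit}$. For the simple random walk, $c_{uv}=1/(2m)$ on edges and $\kappa=2mR$, where $R$ is the effective resistance in $G$ [LP17].

### A. Relaxation along a walk

Each node $v$ carries an orthogonal projection $Q_v$ on a real Hilbert space $\mathcal H$. With $P_v=I-Q_v$, the error evolves as
$$z_{k+1}=P_{Y_k}z_k.$$
We have three instances in mind.

1. **Block coordinate descent.** We minimize $\frac12x^TAx-b^Tx$, where $A$ is positive definite, each node owns one block of variables, and $A_{uv}=0$ for distinct non-adjacent nodes. The inner product is $x^TAy$, and $Q_v$ projects onto the vectors supported on block $v$.
2. **Laplacian relaxation.** For a positive semidefinite $B$ with positive diagonal, let $\mathcal H_B=\mathbb R^V/\ker B$ with inner product $x^TBy$, and let $Q_vx=(Bx)_ve_v/B_{vv}$. For $B=L$, the visited node takes the average of its neighbors. The choice $B=L-\lambda_2\Pi$ describes Rayleigh quotient minimization near $\xi_2$.
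3. **Glauber dynamics.** Let $\nu$ be a Markov random field on $G$, so that two non-adjacent spins are conditionally independent given all the others. Then $\mathcal H$ is the space of centered functions in $L^2(\nu)$, and $P_v$ is the conditional expectation given all spins except that of $v$.

### B. Convergence time

Call $f:V\to\mathcal H$ *admissible* if $Q_vf(v)=0$ for all $v$. Put
$$\|f\|_\pi^2=\sum_v\pi_v\|f(v)\|^2,\qquad \mathcal E(f)=\frac12\sum_{u,v}c_{uv}\|f(u)-f(v)\|^2 .$$
The *convergence time* $T=T(K)$ is the least $T\ge1$ such that
$$\|f\|_\pi^2\le T\,\mathcal E(f)\quad\text{for every admissible }f.\tag{1}$$

Independent sampling from a law $p$ is the scheme $K(u,v)=p_v$. For it, $\mathcal E(f)=\|f\|_p^2-\|\sum_vp_vf(v)\|^2$, and (1) gives the usual value
$$T_{\rm ind}(p)=1\big/\inf\operatorname{spec}\Big(\sum_vp_vQ_v\Big).$$

The next lemma shows that $T$ determines the mean-square rate up to a factor of two. It uses the standard second-moment recursion for Markov jump linear systems [CFM05].

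**Lemma 1.** *Let $D=\dim\mathcal H<\infty$, $Y_0\sim\pi$ and $\Phi_k=P_{Y_k}\cdots P_{Y_0}$. There is $a>0$ such that, for all $k\ge1$,*
$$a(1-1/T)^{2k}\le\mathbb E\|\Phi_k\|^2\le D(1-1/T)^k .$$
*From a fixed starting node $v$, the upper bound holds with $D/\pi_v$ in place of $D$.*

*Proof:* Consider functions $M$ on $V$ whose values are symmetric operators with $M(v)=P_vM(v)P_v$. Give them the inner product $\sum_v\pi_v\operatorname{tr}M(v)M'(v)$. The map
$$(\mathcal TM)(v)=P_v\Big(\sum_uK(v,u)M(u)\Big)P_v$$
is self-adjoint by reversibility. Every column of $M$ is admissible, so
$$\langle M,\mathcal TM\rangle=\sum_{u,v}c_{uv}\operatorname{tr}M(u)M(v)=\|M\|^2-\mathcal E(M)\le(1-1/T)\|M\|^2 .$$
Splitting into positive and negative parts gives $|\operatorname{tr}M(u)M(v)|\le\operatorname{tr}|M(u)||M(v)|$. Applying the last display to $|M|$ therefore shows that $\|\mathcal T\|\le1-1/T$.

Let $M_k(v)=\mathbb E[\Phi_k\Phi_k^*\mid Y_k=v]$. Then $M_0(v)=P_v$ and $M_{k+1}=\mathcal TM_k$. Hence
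$$\mathbb E\|\Phi_k\|_{\rm HS}^2=\langle M_0,\mathcal T^kM_0\rangle\le D(1-1/T)^k.$$
Conditioning on $Y_0=v$ costs a factor of at most $1/\pi_v$.

For the lower bound assume $T>1$, and let $f$ attain equality in (1) with $\|f\|_\pi=1$. Then $P_v(Kf)(v)=(1-1/T)f(v)$. Thus $\mathbb E\langle f(Y_k),\Phi_kf(Y_0)\rangle=(1-1/T)^k$, and Cauchy–Schwarz gives the claim. ∎

## III. An additive bound on the convergence time

We use the following conditions.

1) **Gap:** the operator $H=\sum_vQ_v$ satisfies $\gamma:=\inf\operatorname{spec}H>0$. Uniform independent sampling then has convergence time $T_{\rm unif}=n/\gamma$.
2) **Locality:** $Q_uQ_v=Q_vQ_u$ whenever $u$ and $v$ are not adjacent.
3) **No redundant node:** for each $v$ there is $z\ne0$ with $Q_uz=0$ for all $u\ne v$.

Block coordinate descent satisfies all three. Indeed $Q_uQ_v=0$ at distinct non-adjacent nodes, and for 3) one takes $z=A^{-1}e$ with $e\ne0$ supported on block $v$. Glauber dynamics satisfies 2) by conditional independence. It satisfies 3) when no spin is deterministic, with $z$ a centered function of the spin at $v$.

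**Theorem 1.** *Under conditions 1) and 2), the simple random walk on $G$ satisfies*
$$\frac{m}{d_{\max}\gamma}-\frac12\ \le\ T\ \le\ 6\,t_{\rm hit}+\frac{10\,m}{\gamma}.\tag{2}$$
*If $G$ is vertex-transitive, then $T\le4t_{\rm hit}+2n/\gamma$. If condition 3) also holds, then $T\ge t_{\rm hit}/2$ on any $G$.*

*In particular, under 1)–3), $T\asymp t_{\rm hit}+T_{\rm unif}$. The implied constants are absolute on vertex-transitive graphs, and depend only on $d_{\max}$ on other graphs.*

*Proof:* We express $T$ as a quadratic form in the commute times. Locality gives distant pairs a favorable sign in that form, and a random spanning tree controls the adjacent pairs. Steps 1, 2 and 5 apply to every scheme.

**(Step 1) A dual formula.** This step uses only condition 1). Let $\varphi_v=(L_c^+)^{1/2}(e_v-\pi)$. These points are affinely independent, and
$$\sum_v\pi_v\varphi_v=0,\qquad|\varphi_u-\varphi_v|^2=\kappa(u,v),\qquad|\varphi_v|^2\le\kappa_* .$$
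A *decomposition* of $g\in\mathcal H$ is a family $y_v\in\operatorname{ran}Q_v$ with $\sum_vy_v=g$. One example is $y_v=Q_vH^{-1}g$. Define
$$Z(y)=\sum_vy_v\varphi_v^T,\qquad W=\sup_{\|g\|=1}\ \inf_y\|Z(y)\|_{\rm HS}^2,$$
where the infimum runs over decompositions of $g$. We claim that
$$W\le T\le W+\kappa_*.\tag{3}$$

Every $f:V\to\mathcal H$ can be written uniquely as $f(v)=g+F\varphi_v$, where $F:\mathbb R^V\to\mathcal H$ is linear and $F\mathbf 1=0$. Here $g=\sum_v\pi_vf(v)$ and $\|F\|_{\rm HS}^2=\mathcal E(f)$. Moreover
$$\|g\|^2\le\|f\|_\pi^2\le\|g\|^2+\kappa_*\mathcal E(f).\tag{4}$$
The function $f$ is admissible exactly when
$$\sum_v\langle f(v),y_v\rangle=\Big\langle g,\sum_vy_v\Big\rangle+\langle F,Z(y)\rangle=0\tag{5}$$
for all choices of $y_v\in\operatorname{ran}Q_v$. Applying (5) to the decompositions of $g$ gives $\|g\|^2\le W\mathcal E(f)$. With (4), this proves the upper bound in (3).

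For the lower bound, let $Sg$ be the element of least norm among the $Z(y)$ with $y$ a decomposition of $g$. This affine set is closed because the $\varphi_v$ are affinely independent. The map $S$ is linear, $\|S\|^2=W$, and its range is orthogonal to $Z(y)$ whenever $y$ decomposes $0$. Hence, for any $h$, the pair $g=-S^*Sh$, $F=Sh$ satisfies (5). When $Sh\neq0$ this gives
$$T\ge\frac{\|S^*Sh\|^2}{\|Sh\|^2}\ge\frac{\|Sh\|^2}{\|h\|^2},$$
which proves (3).

**(Step 2) Distant pairs have a favorable sign.** Let $(y_v)$ be vectors with sum $g$ such that
$$\langle y_u,y_v\rangle\ge0\quad\text{for all non-adjacent }u,v.\tag{6}$$
With sums over unordered pairs of distinct nodes, set
$$N=\sum_v\|y_v\|^2,\qquad X=\sum_{\{u,v\}\in E}\kappa(u,v)|\langle y_u,y_v\rangle|,\qquad X'=\sum_{\{u,v\}\notin E}\kappa(u,v)\langle y_u,y_v\rangle .$$

Lift the points to a sphere by putting $\psi_v=(\varphi_v,b_v)$, with $b_v=(2\kappa_*-|\varphi_v|^2)^{1/2}$. Since $b_v\ge|\varphi_v|$,
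$$|b_u-b_v|=\frac{\big||\varphi_u|^2-|\varphi_v|^2\big|}{b_u+b_v}\le|\varphi_u-\varphi_v| .$$
Therefore $\kappa(u,v)\le|\psi_u-\psi_v|^2\le2\kappa(u,v)$. Also $\langle\psi_u,\psi_v\rangle=2\kappa_*-\frac12|\psi_u-\psi_v|^2$. It follows that
$$\begin{aligned}\|Z(y)\|_{\rm HS}^2\le\Big\|\sum_vy_v\psi_v^T\Big\|_{\rm HS}^2&=2\kappa_*\|g\|^2-\sum_{\{u,v\}}|\psi_u-\psi_v|^2\langle y_u,y_v\rangle\\&\le2\kappa_*\|g\|^2+2X-X'.\end{aligned}\tag{7}$$

For the rest of the upper bound, take $y_v=Q_vh$ with $h=H^{-1}g$. A product of commuting orthogonal projections is an orthogonal projection, so locality gives (6). Furthermore
$$N=\langle g,H^{-1}g\rangle\le\|g\|^2/\gamma.\tag{8}$$

The identity in (7) is analogous to the IMS localization formula [CFKS87]. Positivity of products of commuting projections is the device used by Knabe [Kna88] for quantum spin chains.

**(Step 3) Adjacent pairs.** Now let $K$ be the simple walk. We show that
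$$2X-X'\le10\,mN.\tag{9}$$
We use two formulas of Kirchhoff [LyP16]. First, a uniform spanning tree contains an edge $\{u,v\}$ with probability $R(u,v)$. Second, for any distinct $u,u'$, the number of spanning forests with two components that separate $u$ from $u'$ is $R(u,u')$ times the number of spanning trees.

Root a uniform spanning tree at a fixed node $o$, and let $p(u)$ be the parent of $u\ne o$. For distinct $u,u'\ne o$,
$$\mathbb P\big(p(u)=p(u')\big)\le R(u,u').\tag{10}$$
To see this, take a tree with $p(u)=p(u')$ and delete the edge $\{u,p(u)\}$. The result is a forest with $u$ in one component and both $u'$ and $o$ in the other. The forest determines $p(u')$, hence the deleted edge. So the map is injective, and (10) follows.

Let $s_u$ be the sign of $\langle y_u,y_{p(u)}\rangle$, and put $w_v=\sum_{u:\,p(u)=v}s_uy_u$. Since $\kappa=2mR$,
$$\frac X{2m}=\mathbb E\sum_v\langle y_v,w_v\rangle\le\frac32N+\frac16\,\mathbb E\sum_v\|w_v\|^2 .$$
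Expanding the squares and using (10) and (6),
$$\mathbb E\sum_v\|w_v\|^2\le N+2\sum_{\{u,u'\}}R(u,u')|\langle y_u,y_{u'}\rangle|=N+\frac{X+X'}m .$$
Together these give $3X\le10mN+X+X'$, which is (9). By (3), (7), (8) and (9),
$$T\le3\kappa_*+10m/\gamma\le6t_{\rm hit}+10m/\gamma .$$

**(Step 4) Vertex-transitive graphs.** Let $d$ be the degree. By symmetry $|\varphi_v|$ is constant, so no lifting is needed:
$$\|Z(y)\|_{\rm HS}^2\le\kappa_*\|g\|^2-2m\sum_{\{u,v\}}R(u,v)\langle y_u,y_v\rangle .$$
Taking $x=e_u-e_v$ in the inequality $R(u,v)\ge(x_u-x_v)^2/x^TLx$ shows that
$$\varrho(u,v):=R(u,v)-\frac2{d+1}\ge0\qquad(u\ne v).$$
The resistances of the edges sum to $n-1$, by the first formula of Kirchhoff. By transitivity, $\sum_{u\sim v}\varrho(u,v)\le2-\frac{2d}{d+1}=\frac2{d+1}$ for every $v$.

Now use $\sum_{\{u,v\}}\langle y_u,y_v\rangle\ge-N/2$ for the constant part of $R$, and (6) for the non-adjacent pairs. This gives
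$$-\sum_{\{u,v\}}R(u,v)\langle y_u,y_v\rangle\le\frac N{d+1}+\sum_{\{u,v\}\in E}\varrho(u,v)\frac{\|y_u\|^2+\|y_v\|^2}2\le\frac{2N}{d+1}.$$
Since $2m=nd$, (3) and (8) yield $T\le2\kappa_*+2n/\gamma$.

**(Step 5) Lower bounds.** For a unit vector $z$, let $f(v)=P_vz$ and $\beta=\sum_v\pi_v\|Q_vz\|^2$. Then $\|f\|_\pi^2=1-\beta$ and $\mathcal E(f)=\mathcal E(v\mapsto Q_vz)\le2\beta$. Hence every scheme satisfies
$$T\ge\tfrac12\big(T_{\rm ind}(\pi)-1\big).\tag{11}$$
For the simple walk $\pi_v\le d_{\max}/(2m)$, which gives the lower bound in (2).

Under condition 3), fix $v$ and the corresponding $z$. The function $f(u)=(\mathbb E_u\tau_v)\,z$ is admissible. Since $(I-K)\mathbb E_\cdot\tau_v=1$ away from $v$, we have $\mathcal E(f)=\|z\|^2\,\mathbb E_\pi\tau_v$. Also $\|f\|_\pi^2\ge\|z\|^2(\mathbb E_\pi\tau_v)^2$. Thus $T\ge\max_v\mathbb E_\pi\tau_v$, and this maximum is at least $t_{\rm hit}/2$ [LP17, Ch. 10]. ∎

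**Sharpness of the term $m/\gamma$.** Suppose that $G$ has a bridge $\{u,v\}$, and let $0<\gamma<1$. Let the $Q_w$ project onto unit vectors $a_w\in\mathbb R^n$ that are orthogonal except for $\langle a_u,a_v\rangle=1-\gamma$. The gap is then $\gamma$. The vector $g=a_u-a_v$ has $\|g\|^2=2\gamma$ and a unique decomposition, for which $\|Z(y)\|_{\rm HS}^2\ge(1-\gamma)\kappa(u,v)$. By (3), $T\ge(1-\gamma)m/\gamma$. So the average degree cannot be removed from (2) in general.

Glauber dynamics can now be run by a walker: resample the spin at the current node, take one step of the simple walk, and resample the spin at the new node. The pair (position, configuration) is a Markov chain, reversible with respect to $\pi\otimes\nu$. Its relaxation time is the inverse of the gap between $1$ and the rest of its spectrum.

**Corollary 1.** *Let $\nu$ be a Markov random field on $G$ whose uniform random-scan Glauber dynamics has relaxation time $T_{\rm unif}<\infty$. Then the walk-driven dynamics has relaxation time at most $6t_{\rm hit}+10(m/n)T_{\rm unif}$. If no spin is deterministic and $G$ has bounded degree or is vertex-transitive, this relaxation time is of order $t_{\rm hit}+T_{\rm unif}$.*

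*Proof:* On functions of the position alone, the transition operator acts as $K$. The relaxation time of $K$ is at most $\kappa_*$, by (4). On the orthogonal complement, the operator sends $f$ to $v\mapsto P_v\sum_uK(v,u)P_uf(u)$, and the top of its spectrum is $1-1/T$. So the relaxation time lies between $T$ and $\max(T,\kappa_*)$, and Theorem 1 applies. ∎

## IV. Learning the Fiedler vector

### A. Laplacian relaxation on an arbitrary network

Let $T_L$ be the convergence time in $\mathcal H_L$. When $\Delta>0$, let $T_F$ be the convergence time in $\mathcal H_B$ for $B=L-\lambda_2\Pi$. In that case $G$ is not complete, so $\lambda_2\le d_{\min}$ [Fie73] and $B$ has a positive diagonal.

On $\mathcal H_L$, the operator $\sum_vp_vQ_v$ acts as $\operatorname{diag}(p_v/d_v)L$. Independent sampling therefore has
$$T_{\rm ind}(p)=1\big/\lambda_2\big(\operatorname{diag}(p_v/d_v)L\big),\tag{12}$$
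where $\lambda_2(\cdot)$ denotes the smallest nonzero eigenvalue. For the stationary law of the simple walk this equals $2m/\lambda_2$.

**Theorem 2.** *Let a scheme satisfy $c_{uv}\ge\max(q_u,q_v)$ on every edge, for positive numbers $q_v$. Then*
$$T_L\le4\kappa_*+\frac3{\lambda_2(\operatorname{diag}(q_v)L)}.\tag{13}$$
*If all $q_v$ equal $q$, then $T_L\le11/(q\lambda_2)$ and, when $\Delta>0$, $T_F\le4\kappa_*+9/(q\Delta)$.*

*In particular, the simple random walk on any connected graph satisfies*
$$\frac m{\lambda_2}-\frac12\le T_L\le\frac{22\,m}{\lambda_2},\tag{14}$$
*and, when $\Delta>0$,*
$$\Big(1-\frac{\lambda_2}{d_{\min}}\Big)\frac m\Delta-\frac12\le T_F\le8\,t_{\rm hit}+\frac{18\,m}\Delta.\tag{15}$$

*Proof:* **(Step 1) The Laplacian.** Decompose $x\in\mathcal H_L$ as $y_v=x_ve_v$. For distinct nodes, $\langle y_u,y_v\rangle$ equals $-x_ux_v$ on edges and $0$ elsewhere. So (7) applies with $X'=0$ and $X=\sum_{\{u,v\}\in E}\kappa(u,v)|x_ux_v|$.

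Draw a spanning tree with probability proportional to the product of its conductances, and root it. It contains $\{u,v\}$ with probability $c_{uv}\kappa(u,v)$ [LyP16]. On a tree edge, use
$$|x_ux_{p(u)}|\le\tfrac32x_u^2+\tfrac12(x_u-x_{p(u)})^2 .$$
Each node has at most one parent, so
$$X=\mathbb E\sum_{u:\,\{u,p(u)\}\in E}\frac{|x_ux_{p(u)}|}{c_{u\,p(u)}}\le\frac32\sum_u\frac{x_u^2}{q_u}+\frac{\kappa_*}2\,x^TLx .$$
By (7),
$$\sum_{u,v}x_ux_v\langle\varphi_u,\varphi_v\rangle L_{uv}=\|Z(y)\|_{\rm HS}^2\le3\kappa_*\,x^TLx+3\sum_u\frac{x_u^2}{q_u}.\tag{16}$$
Choose the representative $x$ with $\sum_ux_u/q_u=0$. Then $\sum_ux_u^2/q_u\le x^TLx/\lambda_2(\operatorname{diag}(q_v)L)$, and (3) gives (13).

For constant $q$ we have $L_c\succeq qL$, so $\kappa_*\le2/(q\lambda_2)$. This gives $T_L\le11/(q\lambda_2)$.

**(Step 2) The shifted Laplacian.** Represent an element of $\mathcal H_B$ by $x\perp\xi_1,\xi_2$, and use the same decomposition. Since $B\preceq L$, the left side of (16) can only decrease when $L$ is replaced by $B$. Using $x^TLx=x^TBx+\lambda_2|x|^2$ and $\kappa_*\lambda_2\le2/q$, we get
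$$\|Z(y)\|_{\rm HS}^2\le3\kappa_*\,x^TBx+\frac9q|x|^2\le\Big(3\kappa_*+\frac9{q\Delta}\Big)x^TBx .$$
Formula (3) does not require locality, so it gives the bound on $T_F$.

**(Step 3) The simple walk.** The upper bounds in (14) and (15) are the case $q=1/(2m)$. The lower bound in (14) follows from (11) and (12). For (15) we may assume $\lambda_2<d_{\min}$. In $\mathcal H_B$ we have $\|\xi_3\|^2=\Delta$ and
$$\sum_v\pi_v\|Q_v\xi_3\|^2=\frac{\Delta^2}{2m}\sum_v\frac{d_v\,\xi_3(v)^2}{B_{vv}}\le\frac{\Delta^2}{2m(1-\lambda_2/d_{\min})}.$$
Now apply (11). ∎

### B. Two online algorithms

Both algorithms store $O(n)$ numbers and read one row of $L$ per step. Write $r(x)=x^TLx/x^T\Pi x$ and $\bar x=\Pi x/|\Pi x|$.

The first is the classical relaxation method for the Rayleigh quotient [Ruh74], applied at the position of the walker. With $v=Y_k$ and $r_k=r(x_k)$,
$$x_{k+1}=x_k-\frac{\big((L-r_k\Pi)x_k\big)_v}{d_v-r_k(1-1/n)}\,e_v.\tag{17}$$
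The walk may be adaptive: $Y_{k+1}$ is drawn from $K_{\bar x_k}(Y_k,\cdot)$. We assume that each $K_x$ is a scheme that is positive on every edge, that $K_x$ is continuous in $x$, and that $K_{-x}=K_x$.

The second is inverse iteration along the simple walk. Draw $x^{(0)}$ uniformly from the unit sphere of $\mathbf 1^\perp$. In epoch $j$, start from $w=0$. At each visited node $v$, set
$$w_v\leftarrow\frac1{d_v}\Big(x^{(j)}_v+\sum_{u\sim v}w_u\Big).$$
At the end of the epoch, put $x^{(j+1)}=\Pi w$.

**Theorem 3.** *Assume $\Delta>0$.*

*(a) If $r_0<\min\{\lambda_3,\ nd_{\min}/(n-1)\}$, then under (17), almost surely, $\bar x_k$ converges to $\xi_2$ or $-\xi_2$, and*
$$\limsup_{k\to\infty}\frac1k\log(r_k-\lambda_2)\le-\frac1{T_F(K_{\xi_2})}.$$

*(b) Let $\varepsilon,\delta\in(0,\frac12)$. With the number and length of the epochs chosen as in the proof, inverse iteration returns $x$ with $\sin\angle(x,\xi_2)\le\varepsilon$, with probability at least $1-\delta$. The total number of steps is*
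$$O\Big(\Big(\frac m{\lambda_2}+\frac m\Delta\Big)\log^2\frac{n\lambda_3}{\varepsilon\delta\Delta}\Big).$$

*Proof:* **(Step 1) Convergence in (a).** The update commutes with rescaling and with adding constants, so we may normalize $x_k=\bar x_k$ before each step. Let $\rho_k$ and $\beta_k$ be the numerator and denominator in (17). While $r_k\le r_0$, the $\beta_k$ are bounded below by a positive constant, and
$$x_{k+1}^T(L-r_k\Pi)x_{k+1}=-\rho_k^2/\beta_k .$$
By induction, $\Pi x_{k+1}\ne0$ and $r_{k+1}\le r_k$. The steps are bounded, so $r_k-r_{k+1}\ge c\rho_k^2$ for some $c>0$. Hence $\rho_k\to0$ and $\bar x_{k+1}-\bar x_k\to0$.

By compactness, the transition probabilities along edges are bounded below. So, almost surely, infinitely many windows of $2n$ steps visit every node. Any limit point of $\bar x_k$ along these windows is an eigenvector orthogonal to $\mathbf 1$, with eigenvalue $\lim r_k<\lambda_3$. Thus $r_k\to\lambda_2$. As the increments vanish, $\bar x_k$ converges to $\xi_2$ or to $-\xi_2$.

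**(Step 2) The rate in (a).** Let $z_k$ be the class of $\bar x_k$ in $\mathcal H_B$. Then $\|z_k\|^2=r_k-\lambda_2$. Expanding (17) and the normalization gives
$$z_{k+1}=P_{Y_k}z_k+O(\|z_k\|^2).$$
Fix a block length $\ell$ and $\eta>0$. Let $\Phi^{(j)}$ be the product of the projections in the $j$-th block. For all large $j$,
$$\|z_{(j+1)\ell}\|^2\le(\|\Phi^{(j)}\|^2+\eta)\,\|z_{j\ell}\|^2 .$$

An iterate close to $\pm\xi_2$ stays close for $\ell$ steps, whatever the path. So the conditional law of block $j$ given the past approaches that of the fixed chain $K_{\xi_2}$ started at $Y_{j\ell}$. By Lemma 1, the conditional mean of $\|\Phi^{(j)}\|^2$ is eventually at most $Ce^{-\ell/T_F}+\eta$, with $C$ independent of $\ell$.

The variables $\log(\|\Phi^{(j)}\|^2+\eta)$ are bounded. The strong law for martingale differences, Jensen's inequality and the monotonicity of $r_k$ give
$$\limsup_k\frac1k\log(r_k-\lambda_2)\le\frac1\ell\log\big(Ce^{-\ell/T_F}+2\eta\big).$$
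Let $\eta\to0$ and then $\ell\to\infty$.

**(Step 3) Part (b).** Set
$$a=\frac{\delta}{2\sqrt n},\qquad J=\Big\lceil\frac{\lambda_3}\Delta\log\frac4{\varepsilon a}\Big\rceil,\qquad\eta=\frac{\varepsilon a}{8J}.$$
Run $J$ epochs, each of $1+\lceil(22m/\lambda_2)\log(4mnJ/(\delta\eta^2))\rceil$ steps. Upper bounds on $\lambda_3/\Delta$ and $m/\lambda_2$ may be used in these choices, at the corresponding cost.

By Lemma 1, (14) and Markov's inequality, with probability at least $1-\delta/2$ the product of projections in every epoch has norm at most $\eta$ on $\mathcal H_L$. On this event,
$$|x^{(j+1)}-L^+x^{(j)}|\le\eta\,|x^{(j)}|/\lambda_2 .$$
Since $\|\lambda_2L^+\|=1$, induction gives
$$\big|\lambda_2^Jx^{(J)}-(\lambda_2L^+)^Jx^{(0)}\big|\le(1+\eta)^J-1\le\varepsilon a/4 .$$
With probability at least $1-\delta/2$ we also have $|\xi_2^Tx^{(0)}|\ge a$. The matrix $(\lambda_2L^+)^J$ preserves this component, and reduces the rest to norm at most $(\lambda_2/\lambda_3)^J\le\varepsilon a/4$. Therefore $\sin\angle(x^{(J)},\xi_2)\le(\varepsilon a/2)/(3a/4)\le\varepsilon$. The step count follows from $\lambda_3/(\lambda_2\Delta)=1/\lambda_2+1/\Delta$. ∎

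For small enough $\varepsilon$, the output of (b) is a valid starting point for (a).

## V. Sampling methods

We now compare the three schemes of [AHRC23] as drivers of relaxation, and add a fourth.

### A. Simple random walk

By (14), $T_L\asymp m/\lambda_2$ on every network. Long stays inside a cluster therefore cost only a constant factor relative to independent draws from the stationary law.

### B. Metropolis–Hastings sampling

Here $\pi$ is uniform and $c_{uv}=1/(n\max(d_u,d_v))$. Theorem 2 gives $T_L\le11\,nd_{\max}/\lambda_2$.

This order is attained on the star. For two leaves $a,b$, the function $f(u)=(e_a-e_b)\mathbf 1_{u\notin\{a,b\}}$ is admissible, and (1) gives $T_L\ge(n-1)(n-2)/2$. The simple walk and uniform independent sampling both have $T_L\asymp n$ on the star. Equalizing the visit frequencies can thus lose a factor of order $n$.

### C. Gibbs sampling

For a unit vector $x$, the scheme of [AHRC23] uses the potential
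$$\Psi_v=-\frac1{d_v}\sum_{u\sim v}(x_u-x_v)^2\in[-2,0].$$
Up to a common normalizing factor, $\pi_v=d_ve^{-\Psi_v}$ and $c_{uv}=\min(e^{-\Psi_u},e^{-\Psi_v})$. That factor cancels in (1). With $\omega=\max_v|\Psi_v|\le2$, every family of projections therefore satisfies
$$e^{-\omega}\,T(\text{simple walk})\le T(K_x)\le e^{\omega}\,T(\text{simple walk}).$$
For each fixed $x$, this scheme changes the convergence time by at most a factor $e^2$. Theorem 3(a) covers its adaptive version, with $T_F$ at most $e^2$ times the upper bound in (15).

### D. A walk that imitates any sampling law

Given a positive law $p$, let the walker move from $u$ to a neighbor $v$ with probability proportional to $p_u/d_u+p_v/d_v$. Then $c_{uv}=\frac12(p_u/d_u+p_v/d_v)$. Taking $q_v=p_v/(2d_v)$ in (13) and using (12),
$$T_L\le8\,t_{\rm hit}+6\,T_{\rm ind}(p),\tag{18}$$
where $t_{\rm hit}$ refers to this walk. For Laplacian relaxation, any fixed importance sampling rule can thus be matched by local moves, up to a factor of six and an additive hitting time.

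For uniform $p$, this is a variant of the minimum-degree walk studied in [DF18]. The degrees along a shortest path sum to at most $3n$, so its hitting time is at most $6n^2$.

## VI. Illustrations

Table I gives orders of magnitude for Laplacian relaxation along the simple walk. It uses (14) and the standard spectral gaps of these graphs. The product of the relaxation time $t_{\rm rel}$ of the walk with $T_{\rm ind}(\pi)$ represents a multiplicative bound.

**TABLE I.** Convergence times, up to constant factors.

| Network | $T_{\rm ind}(\pi)$ | $t_{\rm rel}\,T_{\rm ind}(\pi)$ | $T_L$ |
|---|---|---|---|
| Cycle | $n^3$ | $n^5$ | $n^3$ |
| Two-dimensional torus | $n^2$ | $n^3$ | $n^2$ |
| Two equal cliques joined by an edge | $n^3$ | $n^5$ | $n^3$ |
| Lollipop (clique and path of equal size) | $n^4$ | $n^6$ | $n^4$ |

On the lollipop, uniform independent sampling has convergence time of order $n^3$. By (18), the walk of Section V-D also achieves $O(n^3)$, a factor $n$ faster than the simple walk.

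For a general problem satisfying conditions 1)–3), Theorem 1 gives $T\asymp n^2+n/\gamma$ on the cycle and $T\asymp n\log n+n/\gamma$ on the two-dimensional torus. On the torus, the walker is therefore within a constant factor of independent sampling as soon as $1/\gamma\ge\log n$.

## VII. Conclusions and perspectives

When a walker moves on the interaction graph of a relaxation problem, its hitting time enters the convergence time additively. For the Laplacian, the simple walk loses only an absolute constant against independent stationary sampling on every connected network. The lower bounds concern mean-square rates and spectral gaps of relaxation, and do not apply to arbitrary algorithms.

Three questions remain open. The factor $m/n$ is necessary for the simple walk, but another local walk might avoid it on every graph and for every local problem. It is also unknown whether an additive bound holds globally for non-quadratic convex objectives. Finally, the proofs rely on reversibility, so they do not cover non-backtracking exploration.
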